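\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Critical inner tolerances for the Dirichlet-Neumann iteration on a
model transmission problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Birken argued that a partitioned iteration converges for every inner tolerance
$\tau$ if each subsolver reduces its own initial residual by the factor $\tau$.
We determine how much of this holds for the Dirichlet-Neumann iteration on the
five-point transmission problem on two unit squares, with any coefficient ratio
and relaxation parameter for which the exact iteration converges. The largest
tolerance that guarantees convergence has order $h^{3/2}$, and we find its
asymptotic constant when the relaxation parameter is at least the optimal one.
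Unpreconditioned GMRES attains this order: for every continuous source outside
one hyperplane, the iteration started from zero diverges for
$Ch^{3/2}\le\tau\le ch^{1/2}$. With unpreconditioned CG and one explicit source,
the iteration started from zero converges for $\tau\le h/4$ and diverges for
$Ch\le\tau\le1/2$. All results are for exact arithmetic and small mesh width $h$.
\end{abstract}

{\it Keywords: Dirichlet-Neumann iteration, Transmission problem, Inner-outer
iteration, Krylov subspace methods, Counterexample}

\section{Introduction}

Suppose that two subdomain solvers are coupled by a convergent fixed point
iteration. Each solver starts from its previous result and stops when it has
reduced its initial residual by a factor $\tau$. How large may $\tau$ be? And if
there is a limit, do the usual Krylov methods run into it, or only artificial
perturbations?

For Newton's method, every fixed $\tau<1$ gives local convergence \cite{des}.
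For Richardson and Chebyshev iterations, Golub and Overton \cite{go} gave
sufficient bounds on $\tau$. Birken \cite{birken} studied the criterion for the
Picard and Dirichlet-Neumann iterations. For linear discretizations of the
transmission problem, he concluded that the exact solution is reached for any
$\tau$ \cite[Section 2.4]{birken}, and he found $\tau=0.1$ most efficient in
experiments with CG. The argument bounds the inner residuals by the contraction
rate of the \emph{unperturbed} iteration. It therefore leaves open whether the
perturbed iteration converges at all. (Theorem 3 of \cite{birken}, on the Picard
iteration, assumes convergence and is not in question here.) The number of inner
iterations per coupling step has since been studied for fluid-structure
interaction in \cite{spenke}.

The closest earlier work is that of B\"orgers \cite{boergers}. He showed that
subdomain solves of fixed accuracy do not in general preserve the mesh
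independent convergence speed of the Neumann-Dirichlet method, and that it is
recovered if the accuracy increases under refinement. Substructuring
preconditioners with inexact solves were developed further in \cite{hlm,bpv}.
Thus some dependence on the mesh is to be expected. To our knowledge, however,
the critical tolerance for the above criterion has not been determined, and
divergence has not been proved for the iterates that CG or GMRES actually return.

We do both for the model problem of \cite{birken}, with a coefficient ratio and
a relaxation parameter added. If nothing is known about the solvers except that
they meet the criterion, the critical tolerance has order $h^{3/2}$
(Theorem \ref{thm:any}). This order cannot be improved by prescribing GMRES, a
zero initial guess and a fixed smooth source, even when the exact iteration
terminates after finitely many steps (Theorem \ref{thm:gmres}). For CG in both
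subdomains, we give a source for which the transition to divergence occurs at
order $h$ (Theorem \ref{thm:cg}). In particular, $\tau=0.1$ fails for this source
on all fine meshes.

The mechanism is as follows. After a warm start, the Dirichlet residual is
concentrated next to the interface. A Krylov method reduces it by $\tau$ long
before the correction has crossed the subdomain. A smooth change of the boundary
values then changes the discrete flux by an amount of order at least $\tau^{2/3}$
for GMRES and $\tau$ for CG, whereas the correct amount has order $h$. The
Neumann solve multiplies this by $1/h$. The main work is to show that this
repeats in every step, although the Krylov polynomials depend nonlinearly on the
residuals left by all earlier steps. For this we adapt Nemirovskii's analysis of
the discrepancy principle for ill-posed problems \cite{nem,hanke}.

\section{Inexact Dirichlet-Neumann Iteration}

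\subsection{Transmission problem}

Let $\Omega_1=(0,1)^2$, $\Omega_2=(1,2)\times(0,1)$ and
$\Omega=(0,2)\times(0,1)$, and let $\Gamma$ be the interface. For $\rho>0$ and
$f\in C(\overline\Omega)$ we consider
\[
-\rho\Delta U=f\ \mbox{ in }\Omega_1,\qquad -\Delta U=f\ \mbox{ in }\Omega_2,
\qquad U=0\ \mbox{ on }\partial\Omega,
\]
with $U$ and the flux continuous across $\Gamma$. We use the five-point scheme
with $h=1/n$ and number the grid lines by their distance from $\Gamma$. With
$T={\rm tridiag}(-1,2,-1)$ of order $n-1$, put
\[
A=T\otimes I+I\otimes T,\qquad E=e_1\otimes I,\qquad D=I+T/2,
\]
\[
B=\begin{pmatrix}2D&-\sqrt2E^T\\-\sqrt2E&A\end{pmatrix},\qquad
F=\begin{pmatrix}\sqrt2I\\0\end{pmatrix}.
\]
Here $A$ is the Dirichlet matrix and $B$ is the central difference Neumann
matrix, symmetrized by scaling the interface unknowns. The vector $f_1$ contains
the values of $h^2f/\rho$ in $\Omega_1$. The vector $f_2$ contains those of
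$\sqrt2h^2f$ on $\Gamma$ and of $h^2f$ in $\Omega_2$. The Dirichlet-Neumann
iteration \cite{qv} with relaxation parameter $\theta$ and inner residuals
$r^{k+1}$, $q^{k+1}$ is
\begin{equation}\label{iter}
\begin{aligned}
Au^{k+1}&=f_1+E\gamma^k-r^{k+1}, &\quad \phi^{k+1}&=D\gamma^k-E^Tu^{k+1},\\
Bv^{k+1}&=f_2-\rho F\phi^{k+1}-q^{k+1}, &
\gamma^{k+1}&=(1-\theta)\gamma^k+\theta F^Tv^{k+1}.
\end{aligned}
\end{equation}
The vector $\gamma$ holds the interface values and $\phi$ the flux. Given
$\tau_D,\tau_N\in[0,1)$, we call a sequence \eqref{iter} \emph{admissible} if it
satisfies the criterion of \cite{birken} in the Euclidean norm,
\begin{equation}\label{crit}
\|r^{k+1}\|\le\tau_D\|f_1+E\gamma^k-Au^k\|,\qquad
\|q^{k+1}\|\le\tau_N\|f_2-\rho F\phi^{k+1}-Bv^k\|.
\end{equation}
Write $d^k=\gamma^k-\gamma^{k-1}$ and $\psi^{k+1}=\phi^{k+1}-\phi^k$. For
$k\ge1$, the initial residuals on the right of \eqref{crit} are
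\begin{equation}\label{init}
r^k+Ed^k\qquad\mbox{and}\qquad q^k-\rho F\psi^{k+1}.
\end{equation}

We introduce the harmonic extensions and the Schur complement,
\[
H=A^{-1}E,\qquad G=\begin{pmatrix}I/\sqrt2\\H\end{pmatrix},\qquad S=D-E^TH.
\]
Since $BG=FS$ and $F^TG=I$, eliminating $u$ and $v$ gives
\begin{equation}\label{red}
\begin{aligned}
\phi^{k+1}&=S\gamma^k+H^T(r^{k+1}-f_1),\\
S\gamma^{k+1}&=(1-\theta)S\gamma^k-\theta\rho\phi^{k+1}-\theta G^T(q^{k+1}-f_2).
\end{aligned}
\end{equation}
Taking differences, we have for $k\ge1$
\begin{equation}\label{diff}
\begin{aligned}
\psi^{k+1}&=Sd^k+H^T(r^{k+1}-r^k),\\
Sd^{k+1}&=(1-\theta)Sd^k-\theta\rho\psi^{k+1}-\theta G^T(q^{k+1}-q^k).
\end{aligned}
\end{equation}
With exact solves, each step multiplies the interface error by
$\zeta=1-\theta(1+\rho)$. Throughout, $\rho$ and $\theta$ are fixed with
\[
L:=|\zeta|<1,
\]
which implies $0<\theta<2$. This includes the unrelaxed iteration $\theta=1$ with
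$L=\rho<1$, and the optimal choice $\theta=1/(1+\rho)$ with $L=0$.

The matrix $T$ has the orthonormal eigenvectors
$\xi_m=\sqrt{2h}\,(\sin jm\pi h)_j$ and eigenvalues $\mu_m=4\sin^2(m\pi h/2)$,
where $2mh\le\sqrt{\mu_m}\le\pi mh$. For an interface vector $d$ we write
$d_m=\ip d{\xi_m}$. Define $\omega_m>0$ by $2\cosh\omega_m=2+\mu_m$. Then
$\omega_m\le m\pi h$, and $n\omega_m\to m\pi$ for fixed $m$. Separation of
variables gives $H\xi_m=\chi_m\otimes\xi_m$ and $S\xi_m=s_m\xi_m$, where
\[
\chi_m(i)=\frac{\sinh(n-i)\omega_m}{\sinh n\omega_m},\qquad
s_m=\cosh\omega_m-\chi_m(1)=\sinh\omega_m\coth n\omega_m.
\]
The entries of $\chi_m$ decrease with $m$. Hence $s_m$ increases with $m$, and
$\xi_1$ is an eigenvector for the largest eigenvalue of both $H^TH$ and $G^TG$.
As $h\to0$,
\begin{equation}\label{asym}
s_1\sim\pi h\coth\pi,\qquad \|H\|\sim\|G\|\sim\frac\Lambda{\sqrt h},\qquad
\Lambda^2=\frac{\coth\pi}{2\pi}-\frac1{2\sinh^2\pi}.
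\end{equation}
We always take $h\le1/5$ so small that
\begin{equation}\label{bounds}
s_m\ge\sqrt{\mu_m}\ge2mh,\qquad s_1\le4h,\qquad s_1\le\tfrac23s_2,\qquad
\|H\|\le\|G\|\le h^{-1/2}.
\end{equation}
This is possible because $s_2/s_1\to1+\tanh^2\pi$.

\subsection{Arbitrary inner solvers}

We first ask what \eqref{crit} guarantees by itself. Put
\[
\alpha=\frac{2\|H\|}{s_1},\qquad\beta=2\sqrt2\,\|G\|,\qquad
\Psi(a,b)=\theta\rho\,[(1+\alpha a)(1+\beta b)-1].
\]
Let $\tau^*(h)$ be the supremum of those $\tau$ for which all admissible
sequences with $\tau_D=\tau_N=\tau$ converge.

\begin{theorem}\label{thm:any}
(a) If $\Psi(\frac{\tau_D}{1-\tau_D},\frac{\tau_N}{1-\tau_N})<1-L$, every
admissible sequence converges to the discrete solution.

(b) If $\Psi(\frac{\tau_D}{1+\tau_D},\frac{\tau_N}{1+\tau_N})>1+\zeta$, some
admissible sequence diverges geometrically.

(c) The tolerance $\tau^*(h)$ has exact order $h^{3/2}$. If
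$\theta\ge1/(1+\rho)$, then
\[
\tau^*(h)\sim\frac{\pi\coth\pi}{2\Lambda}\,\frac{1-L}{\theta\rho}\,h^{3/2},
\qquad\mbox{where}\quad\frac{\pi\coth\pi}{2\Lambda}=3.99\ldots
\]
\end{theorem}

Proof: After subtracting the discrete solution, we may assume $f=0$.

(a) Let $a_D=\tau_D/(1-\tau_D)$, $a_N=\tau_N/(1-\tau_N)$ and
$\Sigma(x)=\sum_{k=1}^K\|x^k\|$. Up to additive terms independent of $K$,
\eqref{crit}, \eqref{init} and \eqref{red} give in turn
\begin{align*}
\|H\|\Sigma(r)&\le2a_D\|H\|\Sigma(\gamma)\le\alpha a_D\Sigma(S\gamma),\\
\|G\|\Sigma(q)&\le\rho\beta a_N\Sigma(\phi)
 \le\rho\beta a_N(1+\alpha a_D)\Sigma(S\gamma),\\
\Sigma(S\gamma)&\le L\Sigma(S\gamma)+\theta\rho\|H\|\Sigma(r)+\theta\|G\|\Sigma(q)
 \le(L+\Psi(a_D,a_N))\Sigma(S\gamma).
\end{align*}
Thus $\gamma^k$, $r^k$ and $q^k$ are summable, and all iterates tend to zero.

(b) Now let $a_D=\tau_D/(1+\tau_D)$ and $a_N=\tau_N/(1+\tau_N)$. For $t>1$ and
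all $k\in\mathbb Z$ set
\[
\gamma^k=(-t)^k\xi_1,\qquad r^{k+1}=a_D\frac{Hd^k}{\|H\|},\qquad
q^{k+1}=\sqrt2\rho\,a_N\frac{G\psi^{k+1}}{\|G\|},
\]
with $u$, $\phi$, $v$ defined by \eqref{iter}. Since
$\|r^k\|\le\|r^{k+1}\|=a_D\|d^k\|$, we have
\[
\tau_D\|r^k+Ed^k\|\ge\tau_D(1-a_D)\|d^k\|=\|r^{k+1}\|.
\]
The Neumann criterion holds for the same reason. With $\kappa=(1+1/t)/2$ we have
$d^k=2\kappa\gamma^k$, $\phi^{k+1}=s_1(1+\kappa\alpha a_D)\gamma^k$ and
$G^Tq^{k+1}=\rho\kappa\beta a_N\phi^{k+1}$. So the remaining equation in
\eqref{red} reads
\[
t+\zeta=\Psi(\kappa a_D,\kappa a_N).
\]
The right side is the larger one at $t=1$ and is bounded, so there is a root
$t>1$.

(c) For $\tau=O(h^{3/2})$, both values of $\Psi$ are
$(1+o(1))\theta\rho\alpha\tau$ by \eqref{asym}, and
$\alpha\sim2\Lambda h^{-3/2}/(\pi\coth\pi)$. Finally, $1+\zeta=1-L$ if
$\theta\ge1/(1+\rho)$. \eop

The two solvers thus have different requirements. If the Dirichlet solves are
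exact, (a) and (b) give a critical Neumann tolerance of order $h^{1/2}$.

\subsection{A note on the choice of norm}

No other norm in \eqref{crit} gives a mesh independent guarantee. Take $f=0$ and
exact Neumann solves, and damp the exact Dirichlet correction so that
$r^{k+1}=\tau(r^k+Ed^k)$. This meets the criterion in every norm. The sequence
\[
\gamma^k=(-t)^k\xi_1,\qquad r^{k+1}=\frac{\tau(t+1)}{t+\tau}E\gamma^k
\]
obeys this rule, and it solves \eqref{red} if
$(t+\zeta)s_1=\theta\rho\chi_1(1)\tau(t+1)/(t+\tau)$. There is a root $t>1$ as
soon as $2\theta\rho\chi_1(1)\tau/(1+\tau)>(1+\zeta)s_1$, and hence for all
$\tau$ above a constant multiple of $h$.

\subsection{Truncated Krylov solves}

The residuals used so far were chosen by us. From now on we consider those of CG
and GMRES, the latter being equivalent to MINRES here. Both are used without
restart or preconditioner, start from the previous subdomain iterate, and stop at
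the first iterate that satisfies \eqref{crit}.

We use the following standard facts \cite[Chapter 6]{saad}. Let $w\ne0$ be the
initial residual of a system with matrix $A$, and let $\nu$ be its spectral
measure. The residual after $j$ steps is $p(A)w$, where $p(0)=1$ and $p$ is the
orthogonal polynomial of degree $j$ for $d\nu$ (CG) or for $\lambda\,d\nu$
(GMRES). Let $w_i$ be the CG residuals and $g_i$ the norms of the GMRES
residuals. Then the $j$-th GMRES residual is a convex combination of
$w_0,\ldots,w_j$, and before termination
\begin{equation}\label{peak}
g_j^{-2}=\sum_{i=0}^j\|w_i\|^{-2}.
\end{equation}
The roots of $p$ are positive, and $\sigma=-p'(0)$ is the sum of their
reciprocals. Therefore
\begin{equation}\label{poly}
p(\lambda)\ge1-\sigma\lambda\ \ (0\le\lambda\le1/\sigma),\qquad
|p(\lambda)|\le e^{\sigma\lambda},\quad
|p'(\lambda)|\le\sigma e^{\sigma\lambda}\ \ (\lambda\ge0).
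\end{equation}
We write $\|z\|_*=\|A^{-1/2}z\|$. For a residual, this is the energy norm of the
error. The proof of the first inequality below uses Nemirovskii's splitting at
the smallest root \cite{nem,hanke}.

\begin{lemma}\label{lem:krylov}
For both methods and $j\ge1$,
\[
g_{j-1}\le\tfrac32\|\min(1,(\sigma A)^{-1})w\|,\qquad
\ip w{A^{-1}p(A)w}\ge\|p(A)w\|_*^2.
\]
\end{lemma}

Proof: Let $\vartheta\ge1/\sigma$ be the smallest root of $p$. On $[0,\vartheta]$
we have $\max(0,1-\sigma\lambda)\le p\le1-\lambda/\vartheta$. Since $p$ is
orthogonal to the polynomial $p/(\vartheta-\lambda)$,
\[
\int_{\lambda>\vartheta}\frac{p^2\,d\nu}{\lambda-\vartheta}
\le\int_{\lambda<\vartheta}\frac{p^2\,d\nu}{\vartheta-\lambda}
\le\frac{\nu([0,\vartheta))}\vartheta.
\]
For GMRES we used here that the additional weight $\lambda/\vartheta$ is larger
than one on the left and smaller than one on the right. As
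$\lambda^2\ge4\vartheta(\lambda-\vartheta)$, it follows that
\[
\int_{\lambda>\vartheta}\frac{p^2}{\lambda^2}\,d\nu
\le\frac{\nu([0,\vartheta))}{4\vartheta^2}
\le\frac14\|\min(\sigma,A^{-1})w\|^2.
\]
Moreover,
$0\le(1-p\,1_{\lambda<\vartheta})/\lambda\le\min(\sigma,1/\lambda)$. So the
correction $y=A^{-1}(I-p(A))w$ satisfies
$\|y\|\le\frac32\|\min(\sigma,A^{-1})w\|$. The polynomial
$(1-p)/(\sigma\lambda)$ has degree $j-1$ and value one at zero. Hence
$g_{j-1}\le\|y\|/\sigma$, which proves the first inequality. The second is an
equality for CG by Galerkin orthogonality, and follows for GMRES by convexity.
\eop

Next we need the spectral distribution of interface data. Let $P_t$ be the
spectral projector of $A$ for the interval $[0,t^2]$.

\begin{lemma}\label{lem:spec}
For $\|d\|=1$ and $t>0$,
\[
\|P_tEd\|_*\le\sqrt t,\qquad\|\min(1,t^2A^{-1})Ed\|\le2t^{3/2},\qquad
\|(I-P_t)Hd\|\le2t^{-1/2}.
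\]
If $5h\le t\le1$, then also $\|P_tEd\|_*\ge\frac14\sqrt t\,|d_1|$.
\end{lemma}

Proof: The spectral measure $\nu$ of $Ed$ has the masses $a_id_m^2$ at the points
$\mu_i+\mu_m$, where
\[
a_i=2h\sin^2(i\pi h)=2h\mu_i\cos^2(i\pi h/2).
\]
At most $t/(2h)$ indices satisfy $\mu_i\le t^2$. This gives the first bound and
$\nu([0,\lambda])\le\lambda^{3/2}$. Consequently,
\[
\int\min(1,t^4\lambda^{-2})\,d\nu
=\int_{t^2}^\infty2t^4\lambda^{-3}\nu([0,\lambda])\,d\lambda\le4t^3,
\]
which gives the second bound and hence the third. For the lower bound, take
$m=1$ and the indices $i\le t/(5h)$, of which there are at least $t/(10h)$. They
satisfy $\mu_i+\mu_1\le2\pi^2i^2h^2\le t^2$ and
$a_i/(\mu_i+\mu_1)\ge h\cos^2(\pi/10)\ge0.9h$. \eop

We now show that a truncated Dirichlet solve produces too large a flux. The
relevant scale is
\[
\ell=\tau_D^{2/3}\quad\mbox{for GMRES},\qquad\ell=\tau_D\quad\mbox{for CG}.
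\]
In the next two lemmas, $z$ stands for the residual left by the previous outer
step.

\begin{lemma}\label{lem:flux}
Let $\ell\ge500h$, $\|d\|=1$ and $\|z\|_*\le\sqrt\ell\,|d_1|/200$. Let
$r=p(A)w$ be the final residual of CG or GMRES for the initial residual
$w=Ed+z$. Then $\sigma\le2500\,\ell^{-2}$ and, with $c_0=1/20000$,
\begin{equation}\label{flux}
\ip d{H^Tr}\ge\tfrac12\|r\|_*^2\ge c_0\,\ell\,d_1^2.
\end{equation}
\end{lemma}

Proof: Since $\|A\|\le8$, we have $\frac12\le\|w\|\le\frac32$. By Lemma
\ref{lem:spec} and $\min(1,t^2/\lambda)\le t/\sqrt\lambda$,
\[
\Phi(t):=\|\min(1,t^2A^{-1})w\|\le2t^{3/2}+t\sqrt\ell.
\]
Let $j\ge1$ be the stopping index. We claim that $g_{j-1}\ge\ell^{3/2}/20$. For
GMRES this follows from $g_{j-1}>\tau_D\|w\|$. For CG, \eqref{peak} gives
$g_{j-1}\ge\ell/(2\sqrt j)$. To bound $j$, write $\lambda=8\sin^2\varphi$. The
function $(\sin j\varphi/(j\sin\varphi))^2$ is a polynomial of degree $j-1$ in
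$\lambda$, has value one at zero, and is bounded by $\min(1,8/(j^2\lambda))$ on
$[0,8]$. Thus
\[
\frac\ell{2\sqrt j}\le g_{j-1}\le\Phi(\sqrt8/j)
\le\frac{10}{j^{3/2}}+\frac{3\sqrt\ell}j.
\]
This forces $j\ell\le100$, and the claim follows.

By Lemma \ref{lem:krylov}, $\ell^{3/2}/20\le\frac32\Phi(\sigma^{-1/2})$, which is
false if $\sigma^{-1/2}\le\ell/50$. This proves the bound on $\sigma$. For
$t=\ell/100$, \eqref{poly} now gives $p\ge3/4$ on $[0,t^2]$. By Lemma
\ref{lem:spec},
\[
\|r\|_*\ge\tfrac34\bigl(\|P_tEd\|_*-\|z\|_*\bigr)
\ge\frac{\sqrt\ell\,|d_1|}{100}\ge2\|z\|_*.
\]
Finally, Lemma \ref{lem:krylov} gives
$\ip d{H^Tr}=\ip{w-z}{A^{-1}r}\ge\|r\|_*^2-\|z\|_*\|r\|_*$. \eop

To iterate this for general data, we also need the direction of the flux error.
For smooth $d$, it is nearly parallel to $d$.

\begin{lemma}\label{lem:par}
For every $\eta>0$ there is a constant $C_\eta$ such that, under the assumptions
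of Lemma \ref{lem:flux}, some $b\in\mathbb R$ satisfies
\[
\|H^Tr-bd\|\le\eta\ell+C_\eta\bigl(\sqrt\ell\,\|z\|_*+\|Sd\|\bigr).
\]
The constant depends only on $\eta$ for GMRES, and only on $\eta$ and $\tau_D$
for CG.
\end{lemma}

Proof: Let $t=R\ell$ with $R>0$ and split
\[
H^Tr=H^T(I-P_t)r+H^TP_tp(A)z+H^TP_tp(A)Ed.
\]
By Lemma \ref{lem:spec}, the first term has norm at most
$3\tau_D(R\ell)^{-1/2}$. This equals $\eta\ell$ if we choose $R=9/\eta^2$ for
GMRES and $R=9/(\eta^2\tau_D)$ for CG. Put $W=\exp(2500R^2)$. By \eqref{poly} and
Lemma \ref{lem:flux}, $|p|\le W$ and $|p'|\le\sigma W$ on $[0,t^2]$. Hence the
second term has norm at most $W\sqrt{R\ell}\,\|z\|_*$, again by Lemma
\ref{lem:spec}.

The third term is $\sum_mb_md_m\xi_m$ with
\[
b_m=\sum_{i:\ \mu_i+\mu_m\le t^2}a_i\,\frac{p(\mu_i+\mu_m)}{\mu_i+\mu_m}.
\]
Define $b$ by the same formula with $\mu_m$ replaced by zero. It remains to bound
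$|b_m-b|$ by a multiple of $s_m$. For $i<i'$ we have
\[
\mu_{i'}-\mu_i=4\sin\frac{(i'+i)\pi h}2\,\sin\frac{(i'-i)\pi h}2\ge\mu_{i'-i}.
\]
So at most $m$ indices occur in $b$ but not in $b_m$, and each contributes at
most $2hW$. For a common index, the two terms differ by at most
\[
2hW\Bigl(\sigma\mu_m+\frac{\mu_m}{\mu_i+\mu_m}\Bigr)
\le2hW(1+\sigma t^2)\frac{\mu_m}{\mu_i+\mu_m}.
\]
Since
\[
h\sum_i\frac{\mu_m}{\mu_i+\mu_m}\le\int_0^\infty\frac{\mu_m\,dx}{4x^2+\mu_m}
\le\sqrt{\mu_m},
\]
we obtain $|b_m-b|\le W(3+5000R^2)s_m$ from \eqref{bounds}. \eop

\section{Divergence Results}

In this section the initial guess is $u^0=0$, $v^0=0$, $\gamma^0=0$.

\subsection{Testcase: General source}

Define the linear functional
\[
J(f)=\int_\Omega f(x)\,\frac{\sinh\pi(1-|x_1-1|)}{\sinh\pi}\,\sin\pi x_2\,dx.
\]
By Green's formula,
$J(f)=(1+\rho)\pi\coth\pi\int_0^1U(1,x_2)\sin\pi x_2\,dx_2$. Thus $J(f)\ne0$
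means that the first sine coefficient of the solution on $\Gamma$ does not
vanish. This holds for the solution $\sin(\pi x_2^2)\sin(\pi x_1^2/2)$ with
$\rho=1$ that is used in \cite{birken}.

\begin{theorem}\label{thm:gmres}
Let $f\in C(\overline\Omega)$ with $J(f)\ne0$. There are $c,C>0$, depending only
on $f$, $\rho$ and $\theta$, with the following property. Let $0<\tau_D\le c$,
and let the Neumann solver be any method that satisfies \eqref{crit} with
$\tau_N\le c\sqrt h$. Let the Dirichlet solver be either
\begin{enumerate}
\item[(a)] GMRES, with $\tau_D\ge Ch^{3/2}$, or
\item[(b)] CG, with $h$ below a positive bound that depends on $\tau_D$, $f$,
$\rho$ and $\theta$.
\end{enumerate}
Then $d^1\ne0$ and
\[
\|d^{k+1}\|\ge c\,\frac\ell h\,\|d^k\|\ge2\|d^k\|\qquad\mbox{for all }k\ge1.
\]
\end{theorem}

Proof: In both cases we may assume that $\ell/h$ is as large as we need, and
hence that $h$ is small. In case (b), the required size may depend on $\tau_D$.
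Constants in $O(\cdot)$ depend only on $f$, $\rho$ and $\theta$, and not on
$c\le1$. Put
\[
N_k=\sqrt\ell\,\|r^k\|_*+\|Sd^k\|+\|H^Tr^k\|+\|G\|\|q^k\|.
\]
We prove by induction that, for suitable $\delta,\epsilon>0$,
\begin{equation}\label{cone}
|d^k_1|\ge\delta\|d^k\|>0,\qquad N_k\le\epsilon\ell\|d^k\|.
\end{equation}

\emph{First step.} We have $\|f_1\|,\|f_2\|=O(h)$ and $\|A^{-1}\|=O(h^{-2})$. By
\eqref{crit}, \eqref{red} and \eqref{bounds},
\[
\|r^1\|_*=O(1),\qquad\|\phi^1\|=O(\sqrt h),\qquad
\|H^Tr^1\|+\|G\|\|q^1\|=O(c\sqrt h),
\]
and
\[
Sd^1=\theta(\rho H^Tf_1+G^Tf_2)-\theta\rho H^Tr^1-\theta G^Tq^1.
\]
In particular $\|Sd^1\|=O(\sqrt h)$. The number
$\ip{\xi_1}{\rho H^Tf_1+G^Tf_2}$ is $\sqrt{2h}$ times a Riemann sum for $J(f)$.
So for small $c$ and $h$ we have $s_1|d_1^1|\ge\theta|J(f)|\sqrt h$. As
$s_1\|d^1\|\le\|Sd^1\|$, the first part of \eqref{cone} holds for $k=1$ with some
$\delta\in(0,1/2]$ that depends only on $f$, $\rho$ and $\theta$. Furthermore,
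$N_1=O(\sqrt\ell)$ and $\|d^1\|\ge\theta|J(f)|/(4\sqrt h)$. Hence
$N_1/(\ell\|d^1\|)=O(\sqrt{h/\ell})$, which is below any given $\epsilon$ if
$\ell/h$ is large.

\emph{Choice of constants.} With $C_{\eta'}$ from Lemma \ref{lem:par}, let
\[
\eta=\frac{\theta\rho\delta}{5(1+2\theta\rho+3\theta)},\qquad
\eta'=\frac{\eta c_0\delta^2}4,\qquad
\epsilon=\min\Bigl(\frac\delta{200},\eta',\frac{\eta'}{C_{\eta'}}\Bigr),
\]
and require $c\le\eta/(3\rho)$. Note that $\eta\le1/20$.

\emph{Induction step.} Assume \eqref{cone} and, by homogeneity, $\|d^k\|=1$. By
\eqref{init}, Lemmas \ref{lem:flux} and \ref{lem:par} apply with $d=d^k$ and
$z=r^k$. They give a number $b$ with $\|H^Tr^{k+1}-bd^k\|\le2\eta'\ell$ and
$b\ge c_0\delta^2\ell-2\eta'\ell$. Therefore
\[
b\ge\tfrac12c_0\delta^2\ell,\qquad\|H^Tr^{k+1}-bd^k\|\le\eta b,\qquad
N_k\le\eta b.
\]
The first equation of \eqref{diff} yields $\|\psi^{k+1}-bd^k\|\le2\eta b$, so
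$\|\psi^{k+1}\|\le2b$. The Neumann criterion then gives
\[
\|G\|\|q^{k+1}\|\le\tau_N\bigl(\eta b+2\sqrt2\rho\|G\|b\bigr)\le2\eta b.
\]
By the second equation of \eqref{diff},
$\|Sd^{k+1}+\theta\rho bd^k\|\le(1+2\theta\rho+3\theta)\eta b$. That is,
\[
d^{k+1}=-\theta\rho b\,S^{-1}(d^k+e)\qquad\mbox{with}\quad\|e\|\le\delta/5.
\]
Let $d_\perp$ denote the part of $d$ orthogonal to $\xi_1$. Using
$s_1/s_2\le2/3$ and $\delta\le\sqrt{1-\delta^2}$, we get
\[
\frac{\|d^{k+1}_\perp\|}{|d_1^{k+1}|}
\le\frac23\,\frac{\sqrt{1-\delta^2}+\delta/5}{4\delta/5}
\le\frac{\sqrt{1-\delta^2}}\delta.
\]
This is the first part of \eqref{cone} for $k+1$. Since $s_1\le4h$,
\begin{equation}\label{growth}
\|d^{k+1}\|\ge\frac{\theta\rho\delta}5\,\frac bh
\ge\frac{\theta\rho c_0\delta^3}{10}\,\frac\ell h.
\end{equation}
Finally, \eqref{flux} gives
$\ell\|r^{k+1}\|_*^2\le2\ell\|H^Tr^{k+1}\|\le4\ell b=O(b^2)$, and the other three
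terms of $N_{k+1}$ are $O(b)$ by the above. Thus $N_{k+1}=O(h\|d^{k+1}\|)$, which
gives the second part of \eqref{cone} if $\ell/h$ is large. The theorem follows
from \eqref{growth} after decreasing $c$ if necessary. \eop

In particular, GMRES in both subdomains with a common tolerance diverges for
$Ch^{3/2}\le\tau\le c\sqrt h$. By Theorem \ref{thm:any}, the exponent $3/2$ is
optimal.

\subsection{Testcase: CG in both subdomains}

Theorem \ref{thm:gmres} needs accurate Neumann solves. We now use the same
tolerance in both solvers and allow it to be coarse, as in the experiments of
\cite{birken}. Let
\begin{equation}\label{source}
f=\sin\pi x_1\,\sin\pi x_2\ \mbox{ in }\Omega_1,\qquad f=0\ \mbox{ in }\Omega_2.
\end{equation}
Then all iterates and residuals are multiples of $\xi_1$ on each grid line. On
such vectors, with $\omega=\omega_1$, the matrix $A$ acts as $T+\mu_1I$. The
matrix $B$ acts as the tridiagonal matrix $M$ of order $n$ with diagonal
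$2\cosh\omega$ and off-diagonal $(-\sqrt2,-1,\ldots,-1)$, and $F\xi_1$ becomes
$\sqrt2e_0$, where $e_0$ is the first unit vector.

The eigenvalues of $M$ are $2\cosh\omega-2\cos((i-\frac12)\pi h)$,
$i=1,\ldots,n$, and the spectral measure $\nu$ of $e_0$ has mass $h$ at each of
them. With the Chebyshev polynomials $\mathcal T_j$, its orthonormal polynomials
are
\[
Q_0=1,\qquad Q_j(\lambda)=\sqrt2\,\mathcal T_j(\cosh\omega-\lambda/2),
\quad1\le j<n.
\]
So $|Q_j|\le\sqrt2$ on the spectrum and $Q_j(0)=\sqrt2\cosh j\omega$ for
$j\ge1$. The inverse of the leading $j\times j$ block of $M$ has the upper left
entry
\[
m_j=\frac{\tanh j\omega}{2\sinh\omega},\qquad\mbox{in particular}\quad
m_n=\frac1{2s_1}.
\]
In contrast to the Dirichlet solver, the Neumann solver cannot stop early.

\begin{lemma}\label{lem:neumann}
Let $\tau_N\le1/2$. Let $\psi$ and $z$ be multiples of $\xi_1$ on each grid line,
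with $\|z\|\le\sqrt h\,\|\psi\|/100$. Then the correction $y$ that CG computes for
the matrix $B$ and the initial residual $F\psi+z$ satisfies
$\|F^Ty\|\ge\|\psi\|/(32h)$.
\end{lemma}

Proof: After scaling, we consider $M$ with the initial residual $w=e_0+z$, where
$\|z\|\le\kappa\sqrt h$ and $\kappa=1/100$. Since $s_1\le4h$, it suffices to show
$\ip{e_0}y\ge m_n/8$. Write $z=g(M)e_0$. Then $\|g\|_\nu\le\kappa\sqrt h$ in
$L^2(\nu)$, and hence $|g|\le\kappa$ on the spectrum. The spectral measure of $w$
is $\tilde\nu=(1+g)^2\nu$.

Let $1\le j\le n/5$, and write the orthogonal polynomial of degree $j$ for
$\tilde\nu$ as $Q_j+R$ with $\deg R<j$. Its orthogonality to $R$ gives
\[
(1-\kappa)^2\|R\|_\nu^2\le\int R^2\,d\tilde\nu=-\int Q_jR\,(2g+g^2)\,d\nu
\le\sqrt2\,(2+\kappa)\kappa\sqrt h\,\|R\|_\nu.
\]
Thus $\|R\|_\nu\le3\kappa\sqrt h$. Expanding $R$ in $Q_0,\ldots,Q_{j-1}$, we get
\[
|R(0)|\le\sqrt j\,Q_j(0)\|R\|_\nu\le3\kappa Q_j(0).
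\]
Since $\|Q_j+R\|_\nu\ge1$, the relative residual after $j$ steps is
\[
\frac{\|Q_j+R\|_{\tilde\nu}}{|Q_j(0)+R(0)|\,\|w\|}
\ge\frac{1-\kappa}{(1+3\kappa)(1+\kappa)\sqrt2\cosh(\pi/5)}>\frac12.
\]
So CG stops at an index $j>n/5$, and $m_j\ge m_n/5$ by the concavity of $\tanh$.

For $z=0$, the squared energy error after $j$ steps is $m_n-m_j$. Comparing
$\tilde\nu$ with $\nu$ and using the optimality of CG, we obtain
\[
\ip wy=\|y\|_M^2\ge(1-\kappa)^2m_n-(1+\kappa)^2(m_n-m_j)\ge m_j-4\kappa m_n.
\]
Moreover, $|\ip zy|\le\|z\|_{M^{-1}}\|w\|_{M^{-1}}\le\kappa(1+\kappa)m_n$.
Subtracting gives $\ip{e_0}y\ge m_n/8$. \eop

\begin{theorem}\label{thm:cg}
Consider the source \eqref{source}, with CG in both subdomains and
$\tau_D=\tau_N=\tau$. There are $c,C>0$, depending only on $\rho$ and $\theta$,
such that the following holds.

(a) If $\tau\le h/4$, all inner solves are exact and the iteration converges.

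(b) If $Ch\le\tau\le1/2$, then $d^1\ne0$ and
$\|d^{k+1}\|\ge c\,(\tau/h)\|d^k\|\ge2\|d^k\|$ for all $k\ge1$.
\end{theorem}

Proof: The vector $f_1$ is an eigenvector of $A$. So $r^1=0$, and
$\phi^1=-H^Tf_1\ne0$.

(a) As long as all solves have been exact, the next initial residual is a
multiple of $E\xi_1$ or $F\xi_1$. The Krylov space after $j$ steps then
corresponds to the first $j$ grid lines. Before termination, the relative
residuals are
\[
\frac{\sinh\omega}{\sinh(j+1)\omega}\ge\frac{\pi h}{\sinh\pi}>\frac h4
\qquad\mbox{and}\qquad
\frac1{\sqrt2\cosh j\omega}\ge\frac1{\sqrt2\cosh\pi}>\frac h4,
\]
respectively. Hence the next solve is exact as well.

(b) We may assume that $\tau/h$ is large, and hence that $h$ is small. With
$K=512(1+\rho)/(\theta\rho)$, we prove by induction that $d^k\ne0$ and
\begin{equation}\label{cone2}
\|r^k\|_*\le\frac{\sqrt\tau}{200}\|d^k\|,\qquad\|H^Tr^k\|\le Kh\|d^k\|,\qquad
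\|q^k\|\le K\tau h\|d^k\|.
\end{equation}
For $k=1$, Lemma \ref{lem:neumann} gives
$\|d^1\|\ge\theta\rho\|\phi^1\|/(32h)$, while $r^1=0$ and
$\|q^1\|\le\sqrt2\tau\rho\|\phi^1\|$. So \eqref{cone2} holds.

Now assume \eqref{cone2} with $\|d^k\|=1$, and put $b=\|H^Tr^{k+1}\|$. Lemma
\ref{lem:flux} gives
\[
b\ge\tfrac12\|r^{k+1}\|_*^2\ge c_0\tau.
\]
Since $\|Sd^k\|+\|H^Tr^k\|\le(4+K)h\le b/2$, it follows from \eqref{diff} that
$b/2\le\|\psi^{k+1}\|\le2b$. For small $h$ we thus have
$\|q^k\|\le K\tau h\le\sqrt h\,\rho\|\psi^{k+1}\|/100$, and Lemma
\ref{lem:neumann} applies to the Neumann residual in \eqref{init}. From
$d^{k+1}=(1-\theta)d^k+\theta F^T(v^{k+1}-v^k)$ we get
\[
\|d^{k+1}\|\ge\frac{\theta\rho b}{64h}-1\ge\frac{\theta\rho b}{128h}
\ge\frac{\theta\rho c_0}{128}\,\frac\tau h\ge2.
\]
This is the asserted growth. It also yields $b\le Kh\|d^{k+1}\|$ and
\[
\|q^{k+1}\|\le4\tau\rho b\le K\tau h\|d^{k+1}\|,\qquad
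\|r^{k+1}\|_*^2\le2b\le2Kh\|d^{k+1}\|^2.
\]
For large $\tau/h$, this proves \eqref{cone2} for $k+1$. \eop

\subsection{A note on the scope of the examples}

The constants in Theorems \ref{thm:gmres} and \ref{thm:cg} are far from optimal,
so these theorems do not tell on which mesh divergence first appears. Theorem
\ref{thm:cg} uses an invariant subspace, which rounding errors do not preserve.
Theorem \ref{thm:gmres} needs no such symmetry of the data.

The experiments in \cite{birken} converge with $\tau=0.1$ for $h\ge1/80$ and
$\rho=\theta=1$. For these parameters the scheme \eqref{iter} has $\zeta=-1$ and
does not converge even with exact solves. Those runs must therefore use another
treatment of the interface, which is not specified there, and we make no claim
about them. What the examples refute is the general assertion that the criterion
preserves the convergence of a linearly discretized Dirichlet-Neumann iteration
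for every tolerance.

\section{Summary and Conclusions}

For the five-point transmission problem, termination relative to the initial
residual guarantees convergence of the Dirichlet-Neumann iteration only up to
tolerances of order $h^{3/2}$ in the Dirichlet solver and $h^{1/2}$ in the
Neumann solver, and small multiples of these powers suffice. A better contraction
factor changes the constants but not the exponents, and no choice of norm removes
the dependence on the mesh.

The restriction is met by standard solvers. Unpreconditioned GMRES starts to
diverge at order $h^{3/2}$ for every continuous source with $J(f)\ne0$. For the
source \eqref{source}, unpreconditioned CG starts to diverge at order $h$, and it
fails for every fixed $\tau\in(0,1/2]$ on fine meshes. The worst case of CG over
all data lies between the orders $h^{3/2}$ and $h$. We have not determined it,
nor the corresponding thresholds for preconditioned solvers.

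\begin{thebibliography}{99}
\bibitem{birken} P.~Birken, Termination criteria for inexact fixed point schemes,
arXiv:1309.7766. Section and theorem numbers refer to the arXiv version.
\bibitem{boergers} C.~B\"orgers, The Neumann-Dirichlet domain decomposition
method with inexact solvers on the subdomains, Numer. Math. 55 (1989), 123--136.
\bibitem{bpv} J.~H. Bramble, J.~E. Pasciak and A.~T. Vassilev, Analysis of
non-overlapping domain decomposition algorithms with inexact solves, Math. Comp.
67 (1998), 1--19.
\bibitem{des} R.~S. Dembo, S.~C. Eisenstat and T.~Steihaug, Inexact Newton
methods, SIAM J. Numer. Anal. 19 (1982), 400--408.
\bibitem{go} G.~H. Golub and M.~L. Overton, The convergence of inexact Chebyshev
and Richardson iterative methods for solving linear systems, Numer. Math. 53
(1988), 571--593.
\bibitem{hlm} G.~Haase, U.~Langer and A.~Meyer, The approximate Dirichlet domain
decomposition method. Part I: An algebraic approach, Computing 47 (1991),
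137--151.
\bibitem{hanke} M.~Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems,
Longman, 1995.
\bibitem{nem} A.~S. Nemirovskii, The regularizing properties of the adjoint
gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. 26(2)
(1986), 7--16.
\bibitem{qv} A.~Quarteroni and A.~Valli, Domain Decomposition Methods for Partial
Differential Equations, Oxford University Press, 1999.
\bibitem{saad} Y.~Saad, Iterative Methods for Sparse Linear Systems, 2nd ed.,
SIAM, 2003.
\bibitem{spenke} T.~Spenke, N.~Delaiss\'e, J.~Degroote and N.~Hosters, On the
number of subproblem iterations per coupling step in partitioned fluid-structure
interaction simulations, Int. J. Numer. Methods Eng. 125 (2024), e7420.
\end{thebibliography}

\end{document}
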